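\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\DOFLG}{\textsf{DOFLG}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Av}{\mathbf{a}}
\newcommand{\Sol}{\mathbf{y}}
\newcommand{\ind}{\mathbf{1}}
\DeclareMathOperator{\MW}{MW}
\DeclareMathOperator{\Ex}{\mathbb{E}}
\DeclareMathOperator{\law}{law}

\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{mechanism}{Mechanism}

\begin{document}

\title{The Price of Group-Strategyproofness for Egalitarian\\ Obnoxious Facility Location on a Path}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A planner must build $k$ facilities on a path on which $n$ agents live at publicly known locations. Each agent privately dislikes some of the facilities and wants the nearest of these to be far away. Li, Plaxton, and Sinha showed that a strategyproof mechanism can maximize the minimum welfare exactly. For weakly group-strategyproof mechanisms, they placed the best approximation ratio between $\Omega(\sqrt n)$ and $O(n)$. We show that this polynomial price of resisting collusion can be made polylogarithmic. We give a randomized mechanism that is weakly group-strategyproof in expectation and whose expected minimum welfare is within a factor $O(\log^2 n)$ of optimal, for every fixed $k$. If every agent dislikes some facility, the mechanism is strongly group-strategyproof in expectation. We also determine the price when the incentive guarantee must hold with certainty. For $k\ge2$, the best ratio of a deterministic weakly group-strategyproof mechanism is $\Theta(n)$, which closes the gap left by Li et al. For fixed $k\geq 2$, the best ratio of a probability distribution over such mechanisms is $\Theta(n^{1-1/(\lfloor k/2\rfloor+1)})$.
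\end{abstract}

\section{Introduction}

In the facility location games of Procaccia and Tennenholtz~\cite{PT}, a planner chooses sites on the basis of reports from self-interested agents, and cannot use payments to keep those reports honest. Cheng et al.~\cite{CYZ} studied the obnoxious version, in which the agents want the facility to be far away. Li, Plaxton, and Sinha~\cite{LPS} introduced the dichotomous obnoxious facility location game (\DOFLG). Here the planner knows where the $n$ agents live, but not which of $k$ different facilities each of them dislikes. An agent's welfare is the distance to the nearest facility that the agent dislikes.

A natural goal for such facilities is egalitarian: nobody should end up next to a facility that they dislike. Li et al.\ proved that this goal is fully compatible with individual incentives, by giving a strategyproof (SP) mechanism that maximizes the minimum welfare. Their mechanism is, however, open to an exchange of favors. Two neighborhoods can each object to the facility that bothers the other, and both can profit. A mechanism is weakly group-strategyproof (WGSP) if no coalition can lie so that all of its members profit. Li et al.\ showed that every deterministic WGSP mechanism for two facilities has approximation ratio $\Omega(\sqrt n)$. Their upper bound is $O(n)$, and it comes from a mechanism that ignores the reports. They left the gap as an open problem.

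Behind this gap lies a basic question. Can a planner who must resist collusion make real use of the agents' dislikes to protect the worst-off agent? We show that in the worst case a deterministic planner cannot, and that a planner who may use lotteries can.

\subsection{Our contributions}

There are two standard ways to extend the WGSP property to randomized mechanisms. A mechanism is \emph{WGSP in expectation} if no coalition can raise the expected welfare of all of its members. It is \emph{universally WGSP} if it is a probability distribution over deterministic WGSP mechanisms. In both cases we measure performance by the expected value of the minimum welfare. Table~\ref{tab:results} lists our bounds.

\begin{table}[ht]
\centering
\caption{Egalitarian approximation ratios for \DOFLG\ on a path, for fixed $k\ge2$. The deterministic bounds also hold on a cycle.}
\vspace{4pt}
\begin{tabular}{|l|c|c|}
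\hline
 & Li et al.~\cite{LPS} & This paper\\
\hline
Deterministic SP & $1$ & \\
Deterministic WGSP & $\Omega(\sqrt n)$, $O(n)$ & $\Theta(n)$\\
Universally WGSP & $O(n)$ & $\Theta(n^{1-1/(\lfloor k/2\rfloor+1)})$\\
WGSP in expectation & $O(n)$ & $O(\log^2 n)$\\
\hline
\end{tabular}
\label{tab:results}
\end{table}

Our main result, proved in Section~\ref{sec:expectation}, is a mechanism that is WGSP in expectation and has ratio $2^{O(k^2)}\log^2 n$ (Theorems~\ref{thm:wgsp} and~\ref{thm:ratio}). If every agent dislikes at least one facility, then any joint lie that changes the lottery strictly hurts one of the liars. We do not prove a matching lower bound for this class of mechanisms.

The mechanism makes a sequence of decisions. It first selects a length scale, and then finds empty intervals at that scale for one facility after another. Given a lie, consider the first decision that it changes. Some liar lives close to the point selected by that decision. We arrange that this liar is penalized, and that all later decisions together have no effect on expected welfare at the selected point. The rest of the coalition then cannot repay the penalty.

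The difficulty is that penalties and cancellations must be produced by facility placements alone, for all $2^k-1$ nonempty sets of dislikes at once. We therefore write down the desired expected welfare function first and find a lottery for it afterwards. Section~\ref{sec:tables} develops the tools for doing so. The key tool uses correlation between facilities to let any chosen subset of them act as if the others did not exist.

In Section~\ref{sec:universal}, we prove matching upper and lower bounds for universally WGSP mechanisms (Theorems~\ref{thm:univ-upper} and~\ref{thm:univ-lower}). The ratio is $\Theta(\sqrt n)$ for two or three facilities, $\Theta(n^{2/3})$ for four or five, and so on. The same hard instances give a deterministic lower bound of $\Omega(n)$ (Theorem~\ref{thm:det}), which answers the question of Li et al. In these instances every agent dislikes exactly one facility.

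\subsection{Related work}

The closest work is that of Li et al.~\cite{LPS}, whose model we use. Our lower bounds build on their idea of two groups of evenly spaced agents who exchange objections. We let the groups be adjacent and choose their position after seeing the mechanism. Kanellopoulos and Voudouris~\cite{KV} and Han et al.~\cite{HLF} study two obnoxious facilities under the opposite informational assumption, with private locations and public preferences, and with additive welfare.

For one obnoxious facility and private locations, Feigenbaum and Sethuraman~\cite{FS} show that deterministic SP mechanisms have unbounded egalitarian ratio, and Chan et al.~\cite{CLW} obtain ratio $O(\sqrt n)$ with randomization. If one instead maximizes the minimum \emph{expected} welfare, then building everything at a random endpoint already guarantees $1/2$ to every agent; see Lam et al.~\cite{LAL} for this objective. That lottery can have minimum welfare zero in every realization. Barak and Talgam-Cohen~\cite{BT} compare the two objectives for a desirable facility.

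Two further ideas have precedents. Nissim et al.~\cite{NST} combine a mechanism that performs well with one that supplies strict incentives, in a model where the planner can restrict the agents' later actions. Guessing every second position, as in Section~\ref{sec:universal}, is a device used by Alon et al.~\cite{AKNSS} to stab interval chains.

\section{Preliminaries}
\label{sec:prelim}

There are $n\ge2$ agents, and agent $i$ has a public location $x_i\in[0,1]$. The facilities are numbered by $[k]=\{1,\dots,k\}$. An \emph{aversion profile} $\Av=(a_1,\dots,a_n)$ lists the set $a_i\subseteq[k]$ that each agent dislikes, or claims to dislike. A \emph{solution} is a vector $\Sol\in[0,1]^k$. An agent at $x$ who dislikes a nonempty set $S$ has welfare
\[
w(S,x,\Sol)=\min_{j\in S}|x-y_j|.
\]
As in~\cite{LPS}, $w(\emptyset,x,\Sol)=\max(x,1-x)$. We write $\MW(\Av,\Sol)=\min_i w(a_i,x_i,\Sol)$ and $\OPT(\Av)=\max_{\Sol}\MW(\Av,\Sol)$. An open subinterval of $[0,1]$ is \emph{free} for facility $j$ in $\Av$ if it contains no agent $i$ with $j\in a_i$.

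A mechanism $M$ knows $n$, $k$, and the locations. It maps a reported profile $\Av$ to a possibly random solution $M(\Av)$.

\begin{definition}
A mechanism $M$ is \emph{$\alpha$-egalitarian} if $\OPT(\Av)\le\alpha\Ex\MW(\Av,M(\Av))$ for all locations and all profiles $\Av$.
\end{definition}

\begin{definition}
Let $\Av$ be the true profile, and let $\Av'$ agree with $\Av$ outside a nonempty coalition $C$. The \emph{gain} of agent $i$ is
\[
\Ex w(a_i,x_i,M(\Av'))-\Ex w(a_i,x_i,M(\Av)).
\]
The mechanism is \emph{WGSP in expectation} if, for all locations and all such $\Av$, $\Av'$, and $C$, some member of $C$ has gain at most zero. It is \emph{strongly group-strategyproof (SGSP) in expectation} if, whenever some member of $C$ has positive gain, some member has negative gain. For deterministic mechanisms we omit the words ``in expectation.''
\end{definition}

\begin{definition}
A mechanism is \emph{universally WGSP} if it draws a deterministic WGSP mechanism from a distribution that does not depend on the reports, and then runs it.
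\end{definition}

In Sections~\ref{sec:tables} and~\ref{sec:expectation}, a quantity is \emph{bounded} if its absolute value is at most $2^{ck}$ for an absolute constant $c$, and $O^*(z)$ denotes a bounded multiple of $z$.

\section{Welfare Tables}
\label{sec:tables}

This section identifies changes in expected welfare that can be produced by modifying one fixed lottery. A \emph{table} is a real function $F(S,x)$ of a nonempty set $S\subseteq[k]$ and a point $x\in[0,1]$. Terms such as ``Lipschitz'' refer to the variable $x$. The table of a finite signed measure $\mu$ on $[0,1]^k$ is
\[
W_\mu(S,x)=\int w(S,x,\Sol)\,d\mu(\Sol).
\]

\begin{definition}
A \emph{reserve} is a nonnegative measure $\nu$ on $[0,1]^k$ that depends only on $k$ and has bounded total mass $\|\nu\|$. A family of tables is \emph{realizable} if there is one reserve $\nu$ such that every member of the family equals $W_\mu$ for some signed measure $\mu\ge-\nu$ of total mass zero.
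\end{definition}

In this situation $(\nu+\mu)/\|\nu\|$ is a probability distribution on solutions. Reserves can be added and scaled. Hence, given a constant number of realizable families, the nonnegative combinations of their members with a bounded sum of coefficients again form a realizable family. We use this fact without comment.

For $R\subseteq[k]$, let $e_R(S)$ be $1$ if $S\cap R\ne\emptyset$ and $0$ otherwise. In particular $e_{[k]}=1$ and $e_\emptyset=0$. Our first lemma expresses other functions of $S$ in terms of these.

\begin{lemma}
\label{lem:basis}
For each nonempty $Q\subseteq[k]$, the function $\ind[S=Q]$ is a linear combination of the $e_R$ with bounded coefficients. If $|Q|\ge2$, it is also a linear combination, with bounded coefficients, of the products $e_Ae_B$ with $A$ and $B$ nonempty and disjoint.
\end{lemma}
\begin{proof}
We have $\ind[S=Q]=\sum_{U\subseteq Q}(-1)^{|Q\setminus U|}\ind[S\subseteq U]$ and $\ind[S\subseteq U]=e_{[k]}-e_{[k]\setminus U}$. This gives the first claim. Repeated use of $e_{A\cup B}=e_A+e_B-e_Ae_B$ now writes $\ind[S=Q]$ as $\sum_jc_je_{\{j\}}$ plus a combination of products. The products vanish on singletons. If $|Q|\ge2$, evaluation at $S=\{j\}$ therefore gives $c_j=0$.
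\end{proof}

The next lemma shows that correlation alone can make smooth changes to the welfare of agents who dislike several facilities. We will use the identity
\begin{equation}
\label{eq:max}
\max(|x-p|,|x-q|)=\Bigl|x-\frac{p+q}2\Bigr|+\frac{q-p}2\qquad(p\le q).
\end{equation}

\begin{lemma}
\label{lem:smooth}
Consider the tables $F$ that vanish whenever $|S|=1$ or $x\notin(1/4,3/4)$, and that are twice continuously differentiable with $|F''|\le1$. These tables form a realizable family.
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:basis}, it suffices to treat $F=e_Ae_B\,g$, where $g(x)$ vanishes outside $(1/4,3/4)$ and $|g''|\le1$. Fix a smooth probability density $\phi$ with compact support in $(0,1/4)$. Place the facilities of $A$ at $p$, those of $B$ at $q$, and all others at $0$. Let $\mu$ be the signed measure obtained by giving $(p,q)$ the density
\[
-2\,\frac{\partial^2}{\partial p\,\partial q}\bigl[g(m)\phi(t)\bigr]=-\tfrac12g''(m)\phi(t)+2g(m)\phi''(t),
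\qquad m=\frac{p+q}2,\quad t=q-p.
\]
This density is supported in $0<p<q<1$, and its absolute value is at most an absolute constant. A multiple of Lebesgue measure in $(p,q)$, summed over all choices of $A$ and $B$, thus serves as a reserve. The density is a mixed derivative of a compactly supported function, so both of its marginals vanish. In particular, $\mu$ has total mass zero.

If $S$ misses $A$ or $B$, then $w(S,x,\Sol)$ depends on at most one of $p$ and $q$, so $W_\mu(S,x)=0$. Suppose that $S$ meets both. If $S\subseteq A\cup B$, the welfare is $\min(|x-p|,|x-q|)$. Otherwise it is that quantity plus $\min(x,|x-p|)-|x-p|$. By~\eqref{eq:max}, in either case it equals $-|x-m|$ plus a function of $p$ plus a function of $q$. Since $dp\,dq=dm\,dt$ and $\int\phi''=0$, we obtain
\[
W_\mu(S,x)=\tfrac12\int g''(m)\,|x-m|\,dm=g(x).\qedhere
\]
\end{proof}

Let $P_0=\{0,1/2,1\}$, and call $[0,1/2]$ and $[1/2,1]$ the \emph{halves}. We use standard threshold rounding: for $\theta$ uniform in $[0,1)$, let $\hat z=\lfloor2z+\theta\rfloor/2$. This map is monotone, sends a point of a half to an endpoint of that half, and satisfies $\Ex\hat z=z$. A vector is rounded by using the same $\theta$ in all coordinates.

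Every facility has to be built somewhere, so the effect of moving some facilities normally depends on the positions of the rest. Lemma~\ref{lem:hide} removes this dependence.

\begin{lemma}
\label{lem:hide}
For a nonempty set $R\subseteq[k]$, a half $H$, and $\Sol\in H^R$, let
\[
F(S,x)=w(S\cap R,x,\Sol)-\Ex w(S\cap R,x,\hat\Sol)
\]
if $S$ meets $R$, and let $F(S,x)=0$ otherwise. These tables form a realizable family.
\end{lemma}
\begin{proof}
By symmetry, assume that $H=[0,1/2]$. Place all facilities outside $R$ at one random point $q$, which is independent of $\theta$ and has a fixed smooth density with compact support in $(1/2,1)$. Let $\mu=\law(\Sol,q)-\law(\hat\Sol,q)$. There are at most $3^k$ possibilities for $R$ and the value of $\hat\Sol$, so one reserve covers the negative parts of all these measures.

If $S\subseteq R$ or $S\cap R=\emptyset$, then $W_\mu(S,x)=F(S,x)$. This includes all singletons $S$. For any other $S$, let $z=\max_{j\in S\cap R}y_j$. Considering $x\le z$ and $x\ge z$ separately gives
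\[
w(S,x,(\Sol,q))=w(S\cap R,x,\Sol)+|x-q|-\max(|x-z|,|x-q|).
\]
The same identity holds for $\hat\Sol$ and $\hat z$, because rounding is monotone. Writing $m_z(x)=\Ex_q\max(|x-z|,|x-q|)$, we obtain
\[
F(S,x)-W_\mu(S,x)=m_z(x)-\Ex m_{\hat z}(x).
\]
By~\eqref{eq:max}, $m_z''$ is twice the density of $(z+q)/2$, which is smooth and at most an absolute constant. For all $z\in H$, the midpoint $(z+q)/2$ lies in $(1/4,3/4)$. For $x$ outside this interval, $m_z(x)$ is therefore affine in $z$, and the difference above is zero. Hence Lemma~\ref{lem:smooth} applies to a constant multiple of $F-W_\mu$.
\end{proof}

Let $\kappa_z(x)=|x-z|-\Ex|x-\hat z|$. This function is $2$-Lipschitz and vanishes on $P_0$. If $z\in P_0$, it is identically zero. Otherwise its only breakpoint outside $P_0$ is $z$, where its slope increases by $2$. Let $\tau_{[p,q]}(x)=\max(0,\min(x-p,q-x))$ be the \emph{tent} on $[p,q]$. Lemma~\ref{lem:catalog} lists the tables from which our mechanism is assembled.

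\begin{lemma}
\label{lem:catalog}
The following tables form a realizable family.
\begin{enumerate}
\item[(a)] $e_R\,\psi$, where $\psi$ is piecewise linear, $1$-Lipschitz, zero on $P_0$, and convex on each half.
\item[(b)] $\pi(S)\,\tau_H(x)$, where $H$ is a half and $|\pi|\le1$.
\item[(c)] $e_Ae_B\,\tau_{[p,q]}+\frac12e_{A\cup B}(\kappa_p+\kappa_q)$, where $A$ and $B$ are nonempty and disjoint, and $[p,q]$ lies in a half.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Lemma~\ref{lem:hide}, with all of $R$ at $z$, realizes $e_R\kappa_z$. The function $\psi$ is a nonnegative combination of the $\kappa_z$ whose coefficients sum to at most $2$.

(b) Part (a) realizes $-e_R\tau_H$ by a signed measure $\mu$. The total variation measure $|\mu|$ has at most twice the mass of the reserve. There are at most $2^{k+1}$ pairs $(R,H)$, so we may add all of these measures $|\mu|$ to the reserve. Then $-\mu$ realizes $e_R\tau_H$. Now apply Lemma~\ref{lem:basis}.

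(c) Let $H$ be the half containing $[p,q]$. Apply Lemma~\ref{lem:hide} with $R=A\cup B$, once with $A$ at $p$ and $B$ at $q$, and once with the positions exchanged. We have
\[
\min(|x-p|,|x-q|)=\tfrac12(|x-p|+|x-q|)-\tfrac12(q-p)+\tau_{[p,q]}(x),
\]
as well as $\Ex(\hat q-\hat p)=q-p$ and $\Ex\tau_{[\hat p,\hat q]}=2(q-p)\tau_H$. The average of the two tables is thus the desired table minus $2(q-p)e_Ae_B\tau_H$. Part (b) supplies the missing term.
\end{proof}

The last lemma of this section inserts a prescribed solution into a lottery. Here $\delta_\Sol$ is the unit mass at $\Sol$.

\begin{lemma}
\label{lem:target}
There is a reserve $\nu$ such that, for every solution $\Sol$, some signed measure $\mu_\Sol\ge\delta_\Sol-\nu$ of total mass zero has a table $G_\Sol$ that is $O^*(1)$-Lipschitz and vanishes on $P_0$.
\end{lemma}
\begin{proof}
Let $D$ be the table of $\delta_\Sol-\law(\hat\Sol)$, and note that $\hat\Sol\in P_0^k$. The table $D$ is $2$-Lipschitz. Rounding preserves the expectations of $\min_{j\in S}y_j$ and $\max_{j\in S}y_j$, so $D$ vanishes at $0$ and $1$. It also vanishes at $1/2$ when $|S|=1$. Fix a smooth function $\beta$ with compact support in $(1/4,3/4)$ and $\beta(1/2)=1$. Use Lemma~\ref{lem:smooth} to add the table $-D(S,1/2)\beta(x)$.
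\end{proof}

\section{A Polylogarithmic Mechanism}
\label{sec:expectation}

We first summarize the reports in a \emph{state}. We then assign a table to each state, realize this table by a lottery, and analyze the resulting mechanism. Throughout the section, let
\[
T=\lceil\log_2(n+1)\rceil,\qquad K=8\cdot3^k,\qquad\Lambda=\ln(K2^T)>1.
\]

\subsection{The state}

Fix a reported profile $\Av$. For each facility $j$, let $t_j$ be the least integer $t\ge1$ such that one of the $2^t$ open dyadic intervals of length $2^{-t}$ is free for $j$. Since $2^T>n$, we have $t_j\le T$. Let
\[
\sigma=\max_{j\in[k]}\,(kt_j+j)\le k(T+1).
\]
The number $\sigma$ determines the maximizing facility $j^*$ and the value $t^*=t_{j^*}=\max_jt_j$. Let $\eps=2^{-t^*}/K$.

We next define finite sets $P_0\subseteq P_1\subseteq\dots\subseteq P_k$ in $k$ stages. A \emph{cell} of stage $r$ is an interval $[u,v]$ between consecutive points of $P_{r-1}$. For every integer $\ell\ge3$ with $(\ell+1)\eps\le(v-u)/2$, the cell has two \emph{blocks of depth} $\ell\eps$, namely
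\[
(u+(\ell-1)\eps,\;u+\ell\eps)\qquad\text{and}\qquad(v-\ell\eps,\;v-(\ell-1)\eps).
\]
The \emph{depth} $d$ of the cell is the least depth of one of its blocks that is free for facility $r$. If it has no such block, then $d=(v-u)/2$. We obtain $P_r$ from $P_{r-1}$ by adding $u+d$ and $v-d$ for every cell. Stage $r$ has at most $2\cdot3^{r-1}$ cells.

The \emph{state} of $\Av$ consists of $\sigma$ and the depths of all cells of all stages. The next lemma shows that the state nearly identifies a good solution.

\begin{lemma}
\label{lem:state}
There is a random solution $\mathbf Y$, whose distribution depends only on the state, such that $\Ex\MW(\Av,\mathbf Y)\ge\OPT(\Av)/(2^{k+2}K)$.
\end{lemma}
\begin{proof}
Facility $r$ has a free interval of length $K\eps$. Split every cell of stage $r$ at its midpoint. This gives at most $4\cdot3^{k-1}$ pieces, so one piece contains a free interval of length $6\eps$. Say that the distances from the points of this interval to the nearer end of the cell range over $(c,c+6\eps)$. The integer $\ell$ with $c+2\eps\le(\ell-1)\eps<c+3\eps$ then gives a free block.

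Thus stage $r$ has a cell with $d<(v-u)/2$. In the leftmost such cell, choose one of the two blocks of depth $d$ uniformly at random, and let $Y_r$ be its center. Do this independently for each $r$. With probability at least $2^{-k}$, every chosen block is free for its facility, and then $\MW(\Av,\mathbf Y)\ge\eps/2$.

It remains to note that $\OPT(\Av)\le2^{1-t^*}=2K\eps$. This is clear if $t^*=1$. Otherwise it holds because every dyadic interval of length $2^{1-t^*}$ contains an agent who dislikes $j^*$.
\end{proof}

\subsection{The lottery}

Let $s_r(x)$ be the distance from $x$ to $P_{r-1}$. On a cell of stage $r$ with depth $d$, define
\[
f_r=\min(s_r,d),\qquad
g_r=\frac{s_r}{\Lambda}\ln\frac1{\max(d,\eps)},\qquad
h_r=\max(0,\min(s_r,d-s_r)).
\]
These functions are piecewise linear and $1$-Lipschitz, and they vanish on $P_{r-1}$. The function $h_r$ is the sum, over the cells of stage $r$, of the tents on $[u,u+d]$ and $[v-d,v]$.

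Let $B_r=\{r,\dots,k\}$, with $B_{k+1}=\emptyset$. Let $\chi_j=2e_{\{j\}}-1$, so that $\chi_j(S)$ is $1$ if $j\in S$ and $-1$ otherwise. We use a parameter $\eta=2^{-ck}$, where $c$ is a sufficiently large absolute constant. None of the bounds hidden in $O^*(\cdot)$ below depends on $\eta$. Define the tables
\begin{align*}
X_r&=-f_r\sum_{R\subseteq B_r}e_R\;+\;\eta\,\chi_r\,e_{B_{r+1}}h_r\;-\;\eta\,e_{\{r\}}\,g_r,\\
Z_r&=-f_r\sum_{R\subseteq[k]}e_R\;-\;\eta\,h_r.
\end{align*}
Let $G=\Ex G_{\mathbf Y}$, using Lemmas~\ref{lem:target} and~\ref{lem:state}, and let $\bar G$ be the piecewise linear interpolant of $G$ at the points of $P_k$. The table $G-\bar G$ is $O^*(1)$-Lipschitz and vanishes on $P_k$. Finally, let $\gamma=\eta^{4k+2}/\Lambda$ and
\begin{equation}
\label{eq:table}
F=\sum_{r=1}^k\eta^{2r}X_r+\sum_{r=1}^k\frac{\eta^{2k+2r}}{\Lambda}Z_r+\gamma\,(G-\bar G),
\qquad
\Phi=\frac{\sigma\chi_{j^*}s_1+F}{k(T+1)}.
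\end{equation}
All of these tables depend only on the state.

Informally, the terms in $f_r$ put probability mass at the new points of $P_r$, for use by the smaller terms. An agent who determines the depth of a cell does not feel them. The terms in $g_r$ and $h_r$ penalize that agent for lying. If the agent dislikes no facility after $r$, the available penalty is weaker by a factor of $\Lambda$. For this reason each $X_r$ involves only the facilities in $B_r$, and all other terms of $F$ are divided by $\Lambda$.

\begin{lemma}
\label{lem:lottery}
There is a reserve $\nu$ such that, for every state, some signed measure $\mu$ of total mass zero satisfies
\[
W_\mu=\Phi\qquad\text{and}\qquad\nu+\mu\ge\frac{\gamma}{k(T+1)}\law(\mathbf Y).
\]
\end{lemma}
\begin{proof}
Since $s_1$ is the sum of the tents on the two halves, Lemma~\ref{lem:catalog}(b) realizes $\sigma\chi_{j^*}s_1/(k(T+1))$. Lemma~\ref{lem:target} provides the term in $G$, together with the required mass on $\mathbf Y$. It remains to show that the tables $F-\gamma G$ form a realizable family.

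Write $\chi_re_{B_{r+1}}=2e_{\{r\}}e_{B_{r+1}}-e_{B_{r+1}}$. For each $r<k$ and each tent $\tau_{[p,q]}$ of $h_r$, subtract from $F-\gamma G$ the table of Lemma~\ref{lem:catalog}(c) with $A=\{r\}$ and $B=B_{r+1}$, multiplied by $2\eta^{2r+1}$. The number of these tables is bounded. By Lemma~\ref{lem:basis}, we may write $\bar G=\sum_Re_R\bar G_R$, where each $\bar G_R$ is piecewise linear with breakpoints in $P_k$, is $O^*(1)$-Lipschitz, and vanishes on $P_0$.

What is left after the subtraction is $\sum_{R\ne\emptyset}e_R\psi_R$. Here $\psi_R$ is the sum of $-\gamma\bar G_R$ and the following terms for each stage $r$:
\begin{enumerate}
\item[(i)] $-\eta^{2r}f_r$, if $R\subseteq B_r$;
\item[(ii)] $-\eta^{2r+1}h_r$, if $R=B_{r+1}$; $-\eta^{2r+1}g_r$, if $R=\{r\}$; and $-\eta^{2r+1}(\kappa_p+\kappa_q)$ for each tent $\tau_{[p,q]}$ of $h_r$, if $R=B_r$ and $r<k$;
\item[(iii)] $-\eta^{2k+2r}f_r/\Lambda$;
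\item[(iv)] $-\eta^{2k+2r+1}h_r/\Lambda$, if $R=[k]$.
\end{enumerate}
Each $\psi_R$ is piecewise linear, $O^*(1)$-Lipschitz, and zero on $P_0$. By Lemma~\ref{lem:catalog}(a), it suffices to show that its slope does not decrease at any point $z\notin P_0$.

The slope of a term of stage $r$ can decrease only at points of $P_r$. This settles the case $z\notin P_k$, so let $z\in P_r\setminus P_{r-1}$. The terms of earlier stages do not decrease in slope at $z$, and the slope of $-f_r$ increases there by at least $1$. We consider two cases.

Case~1: $R\subseteq B_r$. Term (i) of stage $r$ raises the slope by at least $\eta^{2r}$. All decreases together amount to $O^*(\eta^{2r+1})$.

Case~2: $R\not\subseteq B_r$. Terms (i) and (ii) are absent from stage $r$ and from all later stages. Term (iii) of stage $r$ raises the slope by at least $\eta^{2k+2r}/\Lambda$. All decreases together amount to $O^*(\eta^{2k+2r+1}/\Lambda)$.

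By the choice of $\eta$, the net change is positive in both cases.
\end{proof}

\begin{mechanism}
\label{mech:main}
Fix the reserve $\nu$ of Lemma~\ref{lem:lottery}, and fix one measure $\mu$ for each state as in that lemma. Given the reports, compute their state and draw a solution from the distribution $(\nu+\mu)/\|\nu\|$.
\end{mechanism}

Under Mechanism~\ref{mech:main}, an agent at $x$ who dislikes $S\neq\emptyset$ has expected welfare
\begin{equation}
\label{eq:welfare}
\bigl(W_\nu(S,x)+\Phi(S,x)\bigr)/\|\nu\|,
\end{equation}
and only $\Phi$ depends on the reports.

\subsection{The analysis}

Lemma~\ref{lem:witness} is the core of the incentive argument. It attributes any change of state to one agent's report about one facility, and shows that this agent strictly prefers the state in which that report is true.

\begin{lemma}
\label{lem:witness}
Any two profiles with different states can be labeled $\Av$ and $\Av'$, with tables $\Phi$ and $\Phi'$, so that the following holds. There are an agent $i$ and a facility $j\in a_i'\setminus a_i$ such that
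\[
\chi_j(S)\bigl(\Phi'(S,x_i)-\Phi(S,x_i)\bigr)>0\qquad\text{for all nonempty }S\subseteq[k].
\]
\end{lemma}
\begin{proof}
In this proof, a prime marks a quantity that belongs to $\Av'$. We consider two cases.

Case~1: The values of $\sigma$ differ. Label the profiles so that $\sigma<\sigma'$, and let $j$ be the facility that attains $\sigma'$. Then $kt_j+j\le\sigma<kt_j'+j$, so $t_j<t_j'$. Hence some open dyadic interval of length $2^{-t_j}$ is free for $j$ in $\Av$ but not in $\Av'$. It contains an agent $i$ with $j\in a_i'\setminus a_i$. As $t_j\ge1$, we have $s_1(x_i)>0$. For every $S$,
\[
\chi_j(S)\bigl(\sigma'\chi_j(S)-\sigma\chi_{j^*}(S)\bigr)\ge\sigma'-\sigma\ge1.
\]
The tables $F$ and $F'$ vanish on $P_0$ and are $O^*(\eta^2)$-Lipschitz. They therefore differ by at most $s_1(x_i)/2$ at $x_i$, and the claim follows from~\eqref{eq:table}.

Case~2: The values of $\sigma$ agree. Then so do $j^*$ and $\eps$. Let $r$ be the first stage in which some depth differs. The two profiles have the same cells in stage $r$. Choose a cell with different depths, and label the profiles so that $d<d'$. Then $d$ is the depth of a block, and $d'\ge d+\eps$. Some block of depth $d$ in this cell is free for $r$ in $\Av$ but not in $\Av'$. It contains an agent $i$ with $r\in a_i'\setminus a_i$. We take $j=r$, and from now on we evaluate all functions at $x_i$.

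Let $s=s_r(x_i)$ and $\lambda=\min(s,d'-s)$. We have $0<d-s<\eps$ and $s>2\eps$, and therefore $0<d-s\le\lambda/2$. It follows that $f_r=f_r'=s$, that $h_r=d-s$, and that $h_r'=\lambda$. Moreover,
\[
g_r-g_r'=\frac s\Lambda\ln\frac{d'}d\ge\frac{s(d'-d)}{\Lambda d'}\ge\frac{s(d'-s)}{2\Lambda d'}\ge\frac{\lambda}{4\Lambda},
\]
where the last step uses $d'\le2\max(s,d'-s)$. Consequently
\begin{equation}
\label{eq:stage}
\chi_r\,(X_r'-X_r)\ge\frac{\eta\lambda}2\,e_{B_{r+1}}+\frac{\eta\lambda}{4\Lambda}\,e_{\{r\}},
\qquad
-\eta\lambda\le Z_r'-Z_r\le-\frac{\eta\lambda}2.
\end{equation}

The terms of the stages before $r$ are the same in $F$ and $F'$. For $r'>r$, the tables $X_{r'}$ and $Z_{r'}$ are $O^*(1)$-Lipschitz and vanish on $P_r$, and the same is true of $G-\bar G$. The point $x_i$ is within distance $\lambda$ of both $P_r$ and $P_r'$. Hence each of these tables, and each of its primed counterparts, has value $O^*(\lambda)$. In addition, $X_{r'}$ and $X_{r'}'$ vanish when $S$ misses $B_{r+1}$. Let $D=\chi_r(S)(F'(S,x_i)-F(S,x_i))$. We use~\eqref{eq:stage} in three cases.

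Case~2.1: $\max S>r$. Then $e_{B_{r+1}}(S)=1$, and
\[
D\ge\eta^{2r+1}\lambda/2-O^*(\eta^{2r+2}\lambda).
\]

Case~2.2: $\max S=r$. The later tables $X_{r'}$ and $X'_{r'}$ contribute nothing, and
\[
D\ge\eta^{2r+1}\lambda/(4\Lambda)-O^*(\eta^{2r+2}\lambda/\Lambda).
\]

Case~2.3: $\max S<r$. Now $X_r$ and $X_r'$ vanish as well, and $\chi_r(S)=-1$. Hence
\[
D\ge\eta^{2k+2r+1}\lambda/(2\Lambda)-O^*(\eta^{2k+2r+2}\lambda/\Lambda).
\]

By the choice of $\eta$, we have $D>0$ in each case.
\end{proof}

\begin{theorem}
\label{thm:wgsp}
Mechanism~\ref{mech:main} is WGSP in expectation. It is SGSP in expectation on the domain in which every agent truly dislikes at least one facility.
\end{theorem}
\begin{proof}
If the true and reported profiles have the same state, then every gain is zero. Otherwise, label them as in Lemma~\ref{lem:witness}, and let $i$ and $j$ be given by that lemma. Agent $i$ lies, and so belongs to the coalition. Let $S$ be the set that agent $i$ truly dislikes. If $S=\emptyset$, the gain of agent $i$ is zero.

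Suppose that $S\ne\emptyset$. If the true profile is $\Av$, then $j\notin S$, and $\Phi'(S,x_i)<\Phi(S,x_i)$. If the true profile is $\Av'$, then $j\in S$, and $\Phi(S,x_i)<\Phi'(S,x_i)$. By~\eqref{eq:welfare}, the gain of agent $i$ is negative either way. Both claims follow.
\end{proof}

\begin{theorem}
\label{thm:ratio}
Mechanism~\ref{mech:main} is $(2^{O(k^2)}\log^2n)$-egalitarian.
\end{theorem}
\begin{proof}
Welfare is nonnegative. By Lemmas~\ref{lem:state} and~\ref{lem:lottery}, the ratio is thus at most
\[
2^{k+2}K\,\|\nu\|\,k(T+1)\,\Lambda\,\eta^{-(4k+2)}.
\]
Here $K$, $\|\nu\|$, and $1/\eta$ are $2^{O(k)}$, while $T=O(\log n)$ and $\Lambda=O(k+\log n)$.
\end{proof}

\section{Universal and Deterministic Mechanisms}
\label{sec:universal}

In this section $k\ge2$, and the constants in asymptotic notation may depend on $k$.

\subsection{The upper bound}

We begin with a family of deterministic mechanisms. For a positive integer $m$, call the intervals $((b-1)/m,b/m)$ with $b\in[m]$ \emph{slots}. A \emph{run} is a nonempty set of consecutive slots.

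\begin{mechanism}
\label{mech:runs}
The parameters are $m$ and pairwise disjoint runs $J_1,\dots,J_k$. Build facility $j$ at the center of the leftmost slot of $J_j$ that is free for $j$. If there is none, use the center of the rightmost slot of $J_j$.
\end{mechanism}

\begin{lemma}
\label{lem:runs}
Mechanism~\ref{mech:runs} is WGSP for every choice of parameters.
\end{lemma}
\begin{proof}
Consider a lie that changes the solution. We find a liar who does not profit.

Case~1: Some facility $j$ moves left. Its new slot is free for $j$ in the reported profile but not in the true one. The slot thus contains a liar who truly dislikes $j$. All facilities are always built at slot centers, and $j$ is now at the center nearest to this liar. Hence the liar does not profit.

Case~2: Every facility that moves goes right. Among these facilities, let $j$ have the rightmost run. Its old slot is free for $j$ in the true profile but not in the reported one. The slot thus contains a liar who does not truly dislike $j$. Every other facility that moves stays to the left of this liar, and so comes closer. Hence the liar does not profit.
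\end{proof}

To obtain suitable runs, it is enough to guess a free slot for every second facility in left-to-right order.

\begin{mechanism}
\label{mech:universal}
Let $h=\lfloor k/2\rfloor$, and let $m^*$ be the least power of two that is at least $n^{1/(h+1)}$. Select each power of two $m\le m^*$ with probability $\frac14(m/m^*)^h$. With the remaining probability, which is at least $1/2$, build all facilities at the midpoint of a longest open subinterval of $[0,1]$ that contains no agent.

If $m$ is selected, order the facilities uniformly at random, and draw $c_1,\dots,c_h$ uniformly and independently from $[m]$. Let $c_0=0$ and $c_{h+1}=m+1$. The facility of rank $2i$ receives slot $c_i$, and the facility of rank $2i-1$ receives the slots $b$ with $c_{i-1}<b<c_i$. If these sets are pairwise disjoint runs, apply Mechanism~\ref{mech:runs}. Otherwise build all facilities at $0$.
\end{mechanism}

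\begin{theorem}
\label{thm:univ-upper}
For fixed $k\ge2$, Mechanism~\ref{mech:universal} is universally WGSP and $O(n^{1-1/(\lfloor k/2\rfloor+1)})$-egalitarian.
\end{theorem}
\begin{proof}
The first claim follows from Lemma~\ref{lem:runs}. Let $\omega=\OPT(\Av)$, and let $m$ be the power of two with $(k+2)/\omega\le m<2(k+2)/\omega$. We consider two cases.

Case~1: $m\le m^*$. Each facility has a free interval of length $\omega$ containing or bordering its optimal position, and so has at least $\omega m-2\ge k$ free slots. We can therefore assign distinct free slots $b_1<\dots<b_k$ to the facilities, in some order. Given that $m$ is selected, the mechanism draws this order and the values $c_i=b_{2i}$ with probability $1/(k!\,m^h)$. In that event every facility is built at the center of a free slot. The expected minimum welfare is thus at least
\[
\frac14\Bigl(\frac m{m^*}\Bigr)^h\cdot\frac1{k!\,m^h}\cdot\frac1{2m}\ge\frac{\omega}{16(k+2)\,k!\,(m^*)^h}.
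\]

Case~2: $m>m^*$. Then $\omega<2(k+2)/m^*$. Some open interval of length $1/(n+1)$ contains no agent, so the expected minimum welfare is at least $1/(4(n+1))$.

The ratio is $O((m^*)^h)$ in Case~1 and $O(n/m^*)$ in Case~2. Both are $O(n^{h/(h+1)})$.
\end{proof}

\subsection{The lower bounds}

Lemma~\ref{lem:hard} gives a large family of profiles such that a deterministic WGSP mechanism can do well on only a few of them.

\begin{lemma}
\label{lem:hard}
Let $h$, $m$, and $L$ be positive integers with $2h\le k$, $L\ge2$, and $n\ge2h(2mL+1)$. There are agent locations and $m^h$ profiles, each with $\OPT=1/(4m)$, such that any deterministic WGSP mechanism obtains minimum welfare greater than $\OPT/L$ on at most $8^hh!$ of them.
\end{lemma}
\begin{proof}
Let $N=2mL$. For each $j\in[2h]$, place one agent at each of the points $0,1/N,\dots,1$, and call these the $j$-agents. Any remaining agents live at $0$ and always dislike $\{1\}$. For $b\in[m]$, \emph{site} $b$ is the interval $[(b-1)/m,b/m]$. Its midpoint divides its interior into an open left part and an open right part.

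For $\mathbf z\in\{0,1,\dots,m\}^h$, define the profile $\Av(\mathbf z)$ as follows. Each $j$-agent dislikes $\{j\}$, with two exceptions for every $i\in[h]$ with $z_i\ne0$. The $(2i-1)$-agents in the left part of site $z_i$ dislike $\{2i\}$, and the $2i$-agents in the right part dislike $\{2i-1\}$. Let $C_i$ be the set of these exceptional agents. It is nonempty because $L\ge2$.

Our $m^h$ profiles are those with $\mathbf z\in[m]^h$. In such a profile, the left part of site $z_i$ is a maximal free interval for facility $2i-1$, and the right part is one for facility $2i$. If one of these facilities is built outside its part, then it is within distance $1/(2N)$ of an agent who dislikes it. Thus $\OPT=1/(4m)$ and $\OPT/L=1/(2N)$. Fix a deterministic WGSP mechanism $M$, and call $\mathbf z\in[m]^h$ \emph{good} if $M$ obtains minimum welfare greater than $1/(2N)$ on $\Av(\mathbf z)$. For $Q\subseteq[h]$, let $\mathbf z^Q$ be $\mathbf z$ with the coordinates in $Q$ replaced by zero.

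Claim: If $\mathbf z$ is good and $Q\subseteq[h]$ is nonempty, then for some $i\in Q$ the solution $M(\Av(\mathbf z^Q))$ has facility $2i-1$ or facility $2i$ within distance $1/m$ of site $z_i$.

To prove the claim, let $\Av(\mathbf z)$ be the true profile. Since $\mathbf z$ is good, facilities $2i-1$ and $2i$ are built in site $z_i$, so every agent in $C_i$ has welfare at most $1/m$. The coalition $\bigcup_{i\in Q}C_i$ can produce the reported profile $\Av(\mathbf z^Q)$. If the claim failed, each of its members would then have welfare greater than $1/m$, which contradicts the WGSP property.

Now let $\mathbf z$ be good. Apply the claim with $Q=[h]$ to obtain an index $i_1$, then with $Q=[h]\setminus\{i_1\}$ to obtain $i_2$, and so on. There are $h!$ possible sequences $i_1,\dots,i_h$. Fix one of them. The profile used in step $\ell$ is determined by $z_{i_1},\dots,z_{i_{\ell-1}}$. At most four sites lie within distance $1/m$ of any point, so these coordinates leave at most eight choices for $z_{i_\ell}$. Hence there are at most $8^hh!$ good vectors.
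\end{proof}

\begin{theorem}
\label{thm:univ-lower}
For fixed $k\ge2$, every universally WGSP $\alpha$-egalitarian mechanism has $\alpha=\Omega(n^{1-1/(\lfloor k/2\rfloor+1)})$.
\end{theorem}
\begin{proof}
Let $h=\lfloor k/2\rfloor$, and assume that $n$ is large. Apply Lemma~\ref{lem:hard} with $L=m^h$, where $m$ is the largest integer with $2h(2m^{h+1}+1)\le n$. Averaging over the $m^h$ profiles and over the random choice of a deterministic mechanism gives
\[
\frac1\alpha\le\frac1L+\frac{8^hh!}{m^h}=O(n^{-h/(h+1)}).\qedhere
\]
\end{proof}

\begin{theorem}
\label{thm:det}
For $k\ge2$, every deterministic WGSP $\alpha$-egalitarian mechanism has $\alpha\ge\lfloor(n-2)/36\rfloor$. The same bound holds on a cycle, with distance measured along the shorter arc.
\end{theorem}
\begin{proof}
Let $L=\lfloor(n-2)/36\rfloor$; we may assume that $L\ge2$. Apply Lemma~\ref{lem:hard} with $h=1$ and $m=9$. On at least one of the nine profiles, the minimum welfare is at most $\OPT/L$. The proof of the lemma remains valid when the points $0$ and $1$ are identified.
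\end{proof}

Li et al.~\cite{LPS} give deterministic mechanisms that ignore the reports and are $2(n+1)$-egalitarian on the path and $n$-egalitarian on the cycle. Theorem~\ref{thm:det} shows that, for $k\ge2$, both are optimal among deterministic WGSP mechanisms up to an absolute constant factor.

\section{Concluding Remarks}

For a fixed number $k\ge2$ of facilities on a path, the egalitarian price of weak group-strategyproofness is linear for deterministic mechanisms, a smaller power of $n$ for distributions over them, and at most polylogarithmic when agents compare expected welfare. The first two bounds are tight. For the third, we know of no lower bound that grows with $n$. One logarithmic factor in Theorem~\ref{thm:ratio} pays for eliciting the length scale, and the other pays for the weak penalty $g_r$. It is open whether either can be removed, and whether the dependence on $k$ can be made polynomial.

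Our SGSP guarantee excludes agents who dislike nothing, since no lottery can penalize them. We do not know whether a polylogarithmic ratio is compatible with the SGSP property in their presence. Finally, the identities in Section~\ref{sec:tables} rely on the linear order of the path, and it would be interesting to find counterparts for the cycle and the square.

\end{document}
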